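# Long memory or regime switching? The critical number of regimes and minimax estimation for a mixed fractional Black–Scholes model observed along one trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** One log-price is observed over $n$ steps of length $h\le1$, up to the horizon $T=nh$. Its noise is a mixed fractional Brownian motion with Hurst index $H\in(\frac12,1)$. Its drift is independent of the noise and constant on each of at most $N$ regimes, whose dates and levels are unknown and unrestricted.

We first find how many regimes a purely Brownian model needs in order to imitate the fractional component. For $H\ne\frac78$ and $T\max(1,h^{4H-3})\to\infty$, we give an explicit $N^*$ such that every imitation is detected if $N/N^*\to0$, while some imitation is asymptotically perfect in total variation if $N/N^*\to\infty$. The order of $N^*$ changes form at $H=\frac34$, at $H=\frac78$ and, on a fixed horizon, at $H=\frac58$.

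For $N\le n/64$ and parameters in a compact set, we then estimate $H$ at an explicit rate. This rate is locally minimax when $H\ne\frac34$ and it is at most $1/\log(e/h)$. Finally, for fixed $h$ and $n^a\le N\le n/64$ with $a>\frac13$, we show that the distribution function of the drift over time has minimax $L^1[-1,1]$ risk of order $(n/N)^{H-1}/\sqrt{\log N}$. This is the same order as when the regime dates and noise parameters are known.

## 1 Introduction

Asset returns often combine short-term noise with persistent movements. A standard model for this is the mixed fractional Brownian motion (mfBm) $\sigma B+\gamma B^H$, where $B$ is a Brownian motion and $B^H$ is an independent fractional Brownian motion with $H\in(\frac12,1)$. Cheridito [8] proved that on a bounded interval it is equivalent in law to $\sigma B$ when $H>\frac34$. The estimation of its parameters is studied in [2, 9, 15], among other works.

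Random effects in the drift give a second description of persistent behaviour; see [12] for diffusions. Chebli, Fathallah and Slaoui [7] combine the two. They estimate $\Theta=(H,\gamma^2,\sigma^2)$ and the distribution of the drifts from independent trajectories, each with a constant drift.

Their application to cryptocurrencies, however, has one price series per asset. They cut it into windows, treat the windows as a pseudo-panel, and report both long memory and heterogeneous drifts. Such windows are dependent, and the drift need not change at their ends. We ask when a single series can support these two conclusions.

We observe, at times $kh$ for $0\le k\le n$, the log-price
$$Y_t=\int_0^t\Big(\phi_u-\frac{\sigma^2}2\Big)du+\sigma B_t+\gamma B^H_t,\qquad 0\le t\le T=nh,\quad 0<h\le 1. \tag{1.1}$$
The drift $\phi$ belongs to the set $\mathcal S_N$ of step functions with at most $N$ pieces and with jumps on the observation grid. It is deterministic, or random and independent of $(B,B^H)$. We impose no minimal regime length and no bound on the levels.

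It is well known that level shifts can resemble long memory [14, 18]. Tests between the two are given in [1, 24], and memory estimators robust to shifts in [19, 22]. Those procedures allow more general noise than (1.1), but treat a bounded expected number of shifts or a prescribed low-frequency contamination. To our knowledge, no earlier result determines how many arbitrary shifts it takes to defeat every procedure.

Our main result, Theorem 1, does this for $H\neq\frac78$, assuming $T\max(1,h^{4H-3})\to\infty$. Here are some special cases of the critical number $N^*$.

| Sampling scheme | Range of $H$ | Order of $N^*$ |
|---|---|---|
| $T$ fixed, $h\to0$ | $\frac12<H\le\frac58$ | $n$ |
| $T$ fixed, $h\to0$ | $\frac58<H<\frac34$ | $n^{7/2-4H}$ |
| $T\to\infty$, $h\le T^{-1/(4H-3)}$ | $\frac34<H<\frac78$ | $T^{(2H-1)/(4H-3)}$ |
| $T\to\infty$, $h\le T^{-1/(4H-3)}$ | $\frac78<H<1$ | $T^{(8H-4)/(8H-5)}$ |

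Theorems 2 and 3 treat the two estimation problems of [7] in model (1.1), for $N\le n/64$ and $\Theta$ in a compact set. Theorem 2 gives the local minimax rate for $H\ne\frac34$, when this rate is small enough. Theorem 3 gives the minimax rate for the distribution of the drift, for fixed $h$ and $N\ge n^a$ with $a>\frac13$. Neither estimator locates any change point.

Several ideas come from earlier work.

- Long memory is represented by superposed pulses in [10, 23].
- Empirical characteristic functions are used for Gaussian vectors with sparse means in [3, 6, 11]. Our variance estimator, including its logarithmic gain, adapts [3, 11].
- Moment matching and Hermite expansions are used for lower bounds in [4, 20]. Total variation between Gaussian and jump components is studied in [5].
- Lemma 2 uses the random path method for flows [21].
- A logarithmic gain for deconvolution with vanishing noise and independent observations appears in [16].

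Section 2 contains preliminaries. Section 3 presents the procedures and results, and Section 4 concludes. The proofs are in Section 5, and the Appendix states the classical inequalities they use.

## 2 Preliminaries, notation and assumptions

### 2.1 The mfBm as a superposition of pulses

Let $r(k)=\frac12(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H})$ and $R=(r(k-l))_{k,l\le n}$. The vector of increments of $Y$, divided by $\sigma\sqrt h$, equals
$$\xi+G+z,\qquad \xi\sim\mathcal N(0,\mathrm{Id}),\quad G\sim\mathcal N(0,\beta R),\quad \beta=\gamma^2\sigma^{-2}h^{2H-1}. \tag{2.1}$$
As $\phi$ ranges over $\mathcal S_N$, the vector $z$ ranges over all vectors with at most $N$ constant pieces.

For a time scale $\ell>0$, put
$$m(\ell)=T/\ell,\qquad s(\ell)=\ell^{2H-1}.$$
These are the number of cells of length $\ell$ and, up to a constant, the ratio of fractional to Brownian variance in a cell. Write $\ell_j=2^jh$, $m_j=m(\ell_j)$ and $s_j=s(\ell_j)$. The Euclidean norm of a vector, matrix or tensor is denoted by $\|\cdot\|$.

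For an interval $I\subset\mathbb Z$ with $\#I$ points, let $1_I\in\mathbb R^n$ be its indicator restricted to $\{1,\dots,n\}$. A *pulse* is a multiple of some $1_I$. Adding a pulse to a vector creates at most two new pieces.

Let $\mathcal I_j$ be the set of intervals that meet $\{1,\dots,n\}$ and satisfy $2^j\le\#I<2^{j+1}$. Define $w_l=r(l+1)-2r(l)+r(l-1)$ for $l\ge1$, and
$$u_I=\frac{1_I}{\|1_I\|},\qquad \lambda_I=\beta w_{\#I}\|1_I\|^2,\qquad S_j=\sum_{I\in\mathcal I_j}\lambda_Iu_Iu_I^\top .$$

**Lemma 1.** We have $w_l=\bar w_l(H)\,l^{2H-4}$ with $\bar w_l>0$. The functions $\bar w_l$, $1/\bar w_l$ and $\bar w_l'$ are bounded uniformly in $l$, locally uniformly in $H$. Moreover $R=\sum_Iw_{\#I}1_I1_I^\top$. Hence $G$ has the law of $\sum_{j\ge0}G_j$, with independent $G_j\sim\mathcal N(0,S_j)$, and
$$\operatorname{tr}S_j\le Cm_js_j,\qquad \|S_j\|_{\rm op}\le Cs_j,\qquad \|S_j\|\le C\sqrt{m_j}\,s_j. \tag{2.2}$$

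The next lemma spreads one pulse over many.

**Lemma 2.** Let $a',a$ and $J\ge0$ be integers with $0\le a-a'\le2^J$. Then $1_{[a',a)}=\sum_I\Phi(I)1_I$, where $\Phi(I)=0$ unless $I\subset[a',a'+2^{J+5})$ and $\#I<2^{J+4}$, and
$$\sum_{I\in\mathcal I_j}\Phi(I)^2\le C4^{-j}\qquad\text{for all }j.$$

### 2.2 Comparison of smoothed infinitely divisible laws

For random vectors $Z,Z'$ independent of $\xi$, let $d(Z,Z')$ be the total variation distance between the laws of $\xi+Z$ and $\xi+Z'$. For almost surely convergent series with independent terms,
$$d\Big(\sum_jZ_j,\sum_jZ_j'\Big)\le\sum_jd(Z_j,Z_j'). \tag{2.3}$$
To see this, replace one term at a time, and control the tails by $d(Z,0)\le\mathbb E\min(1,\|Z\|)$.

**Lemma 3.** Let each of $Z,Z'$ be the sum of a possibly degenerate Gaussian vector and an independent compound Poisson vector with bounded jumps. Let $\kappa_k$ be the difference of their cumulant tensors of order $k$. Then
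$$d(Z,Z')\le\frac12\Big(\sum_{k\ge1}\frac{\|\kappa_k\|^2}{k!}\Big)^{1/2}.$$

### 2.3 Notation and assumptions

Let $P_{\Theta,\phi}$ be the law of the observations, and $P_{\Theta,\pi}$ its mixture under a prior $\pi$ on $\mathcal S_N$. We write $P_\Theta$ when $\phi$ is a given constant. Let $\mathcal R_N$ be the class of *Brownian regime-switching laws*: all mixtures, over the volatility and over $\phi\in\mathcal S_N$, of the laws with $\gamma=0$.

Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ do not depend on $(n,h,N,\phi)$. Limits are taken along sequences of triples $(n,h,N)$.

**Assumptions.**

- **(A1)** $\Theta$ is fixed, $\gamma>0$, and $T\max(1,h^{4H-3})\to\infty$.
- **(A2)** $\Theta$ lies in a known compact set $\mathcal T\subset(\frac12,1)\times(0,\infty)^2$, and $N\le n/64$.
- **(A3)** $h$ is fixed, and $N\ge n^a$ for a fixed $a>\frac13$.

**Comments on the assumptions.** (A1) holds whenever $T\to\infty$. It also holds for fixed $T$ and $h\to0$ if $H<\frac34$. For fixed $T$ and $H>\frac34$, Cheridito's theorem excludes a consistent test even when $N=1$.

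Some bound on $N/n$ is needed in (A2), since $n$ regimes can explain any data. The procedures use the bound $N$, but not the true number of regimes. A drift with $N$ regimes at arbitrary real dates produces the same observations as a member of $\mathcal S_{2N}$.

## 3 Testing and estimation procedures

For a multiple $\ell$ of $h$, let $M_\ell=\lfloor T/2\ell\rfloor$ and
$$D_i(\ell)=\frac{Y_{2i\ell}-2Y_{(2i-1)\ell}+Y_{(2i-2)\ell}}{\sqrt{2\ell}},\qquad \widehat\chi_\ell(\omega)=\frac1{M_\ell}\sum_{i=1}^{M_\ell}\cos\big(\omega D_i(\ell)\big).$$

**Proposition 1.** Under $P_{\Theta,\phi}$, with $\gamma\ge0$ and $\phi\in\mathcal S_N$, each $D_i(\ell)$ has variance
$$V(\ell)=\sigma^2+\gamma^2(2-2^{2H-1})s(\ell),$$
and fewer than $N$ of the means $\bar D_i=\mathbb ED_i(\ell)$ are nonzero. With $b_\ell(\omega)=M_\ell^{-1}\sum_i(1-\cos\omega\bar D_i)$,
$$\mathbb E\widehat\chi_\ell(\omega)=e^{-\omega^2V(\ell)/2}\big(1-b_\ell(\omega)\big),\qquad \operatorname{Var}\widehat\chi_\ell(\omega)\le 2/M_\ell .$$

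### 3.1 The critical number of regimes

Define
$$N^*=\begin{cases}\min\big(n,\ T^{3/2}h^{4H-7/2}\big),&\frac12<H\le\frac34,\\[2pt] \min\big(n,\ T^{3/2}h^{4H-7/2},\ T^{(2H-1)/(4H-3)}\big),&\frac34<H<\frac78,\\[2pt] \min\big(n,\ T^{(8H-4)/(8H-5)}\big),&\frac78<H<1.\end{cases}$$

**Theorem 1.** Assume (A1) and $H\ne\frac78$. Let $\Delta_N=\inf_{Q\in\mathcal R_N}\mathrm{TV}(P_\Theta,Q)$.

1. If $N/N^*\to0$, then $\Delta_N\to1$. A test based on four values of $\widehat\chi$ separates $P_\Theta$ from the whole class $\mathcal R_N$.
2. If $N/N^*\to\infty$, then $\Delta_N\to0$. Thus no test of $\mathcal R_N$ has asymptotic power above its level against $P_\Theta$.

**Remark 1.** In the three ranges of $H$, let $\ell_*$ be respectively
$$h,\qquad h\vee T^{-1/(4H-3)},\qquad h\vee T^{-1/(8H-5)}.$$
Direct substitution shows that, eventually,
$$N^*=\min(m,\ m^{3/2}s^2)\quad\text{and}\quad ms^2\ge1\qquad\text{at }\ell=\ell_*. \tag{3.1}$$

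This formula has a simple reading. At scale $\ell$, the fractional component adds a variance of order $s$ to each of $m$ cells, which is visible when $ms^2\ge1$. If $N\ll m$ pulses supply this variance, they create a fourth cumulant of order $ms^2/N$ per cell. That cumulant is visible when it exceeds $m^{-1/2}$. Among the visible scales, $\ell_*$ is the most expensive to imitate.

### 3.2 Estimation of the model parameters

Put $\bar\ell=h\vee(1\wedge T/N^2)$ and, with $m=m(\ell)$,
$$\Lambda(\ell)=\log\Big(e+\frac{N^2}m\Big),\qquad \varepsilon(\ell)=\frac1{\sqrt m}+\frac N{m\Lambda(\ell)} .$$

The estimator uses two candidate scales: $h$, and $\bar\ell$ rounded down to a multiple of $h$. The second is discarded if it gives $m<64N$. Let $\bar V=\max_{\mathcal T}V(4)$. For each candidate $\ell$, take $\omega^2=\Lambda(\ell)/(2\bar V)$ and set
$$\widehat V(\ell')=-\frac2{\omega^2}\log\widehat\chi_{\ell'}(\omega),\qquad \ell'\in\{\ell,2\ell,4\ell\}.$$
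Clip this to $[0,\bar V]$, using the value $\bar V$ when $\widehat\chi_{\ell'}(\omega)\le0$.

Choose the candidate that maximizes $(\widehat V(2\ell)-\widehat V(\ell))/\varepsilon(\ell)$, and define $\widehat H$ by
$$2^{2\widehat H-1}=\frac{\widehat V(4\ell)-\widehat V(2\ell)}{\widehat V(2\ell)-\widehat V(\ell)} .$$
The ratio is clipped to $[1,2]$, and set to $1$ if undefined.

Let $\ell_\circ=h$ for $H\le\frac34$ and $\ell_\circ=\bar\ell$ for $H>\frac34$. The rate is $\rho=\varepsilon(\ell_\circ)/s(\ell_\circ)$, that is,
$$\rho\asymp\begin{cases}h^{1-2H}n^{-1/2},&N\le\sqrt n,\ H\le\frac34,\\[2pt] \max\big(T^{-1/2},\,N^{4H-3}T^{1-2H}\big),&N\le\sqrt n,\ H>\frac34,\\[2pt] \dfrac{h^{1-2H}N}{n\log(e+N^2/n)},&N\ge\sqrt n.\end{cases}$$

**Theorem 2.** Assume (A2).

1. Uniformly in $\Theta\in\mathcal T$ and $\phi\in\mathcal S_N$,
$$\mathbb E|\widehat H-H|\le C\min_{\ell\in\{h,\bar\ell\}}\frac{\varepsilon(\ell)}{s(\ell)}\le C\rho.$$
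2. Fix $\Theta$ in the interior of $\mathcal T$ with $H\ne\frac34$. Whenever $\rho\log(e/\ell_\circ)\le1$,
$$\inf_{\widetilde H}\ \sup_{\Theta'\in\mathcal T,\ |H'-H|\le\rho}\ \sup_{\phi\in\mathcal S_N}\mathbb E_{\Theta',\phi}|\widetilde H-H'|\asymp\rho .$$
3. Fix $\Theta$ with $H\ne\frac34$. If $\rho\to\infty$, there are priors $\pi$ on $\mathcal S_N$ and laws $Q\in\mathcal R_N$ with $\mathrm{TV}(P_{\Theta,\pi},Q)\to0$.

**Remark 2.** Take $T$ fixed and $H<\frac34$. Up to $\sqrt n$ regimes cost nothing in rate, and $\widehat H$ is consistent when $N=o(n^{2-2H}\log n)$. Well beyond that order, suitable regimes can conceal the fractional component entirely. Imitating an mfBm with constant drift takes the larger number $N^*$.

### 3.3 Nonparametric estimation of the distribution of the drift

The single-trajectory counterpart of the random effects distribution is
$$F_\phi(x)=\frac1T\int_0^T\mathbf 1\{\phi_t\le x\}\,dt .$$
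In a pseudo-panel, short windows are noisy and long windows straddle change points. We therefore use a different window length for each frequency band of $F_\phi$.

Let $\widehat\Theta\in\mathcal T$ minimize the distance between $(V(h),V(2h),V(4h))$ and its estimate from the candidate $\ell=h$. Put $\bar n=n/N$ and $J=\lfloor\log_2\bar n\rfloor$.

For $0\le j\le J$, let $\widehat\Pi_j$ be the empirical measure of the window estimates $(Y_{i\ell_j}-Y_{(i-1)\ell_j})/\ell_j$, $i\le\lfloor m_j\rfloor$. Their variance is $v_j=\sigma^2/\ell_j+\gamma^2\ell_j^{2H-2}$. Let $\widehat v_j$ be its plug-in estimate, and set
$$U_j=\Big(\frac{c_0\log N}{\widehat v_j}\Big)^{1/2},\qquad c_0=\tfrac12\Big(3-\frac1a\Big)\min_{\mathcal T}(1-H).$$

Fix a real Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Let $\Psi$ be its primitive vanishing at $-\infty$. Put $\Psi_0(x)=\Psi(U_0x)$ and $\Psi_j(x)=\Psi(U_jx)-\Psi(U_{j-1}x)$ for $j\ge1$. Let $\mathcal A_v=\exp(-\frac v2\partial^2)$ be the Fourier multiplier $e^{v\omega^2/2}$. The estimator is
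$$\widehat F(x)=\sum_{j=0}^J\big(\widehat\Pi_j*\mathcal A_{\widehat v_j}\Psi_j\big)\big(x-\widehat\sigma^2/2\big),\qquad\text{clipped to }[0,1].$$

**Theorem 3.** Assume (A2) and (A3). Uniformly in $\Theta\in\mathcal T$, for large $n$,
$$\sup_{\phi\in\mathcal S_N}\mathbb E\int_{-1}^1|\widehat F-F_\phi|\,dx\le C\,\frac{(n/N)^{H-1}}{\sqrt{\log N}} .$$
Every estimator has worst-case risk at least $c\,(n/N)^{H-1}/\sqrt{\log N}$, even if $\Theta$ and the regime dates are known. The constants depend on $h$, $a$, $\mathcal T$ and $\Psi$.

## 4 Conclusion

In model (1.1), and under the stated assumptions, one series can separate long memory from regime switching up to an explicit number of regimes, and no method can do so beyond that order. When both features are present, the Hurst index and the distribution of the drift can be estimated at the optimal rates without segmenting the series.

We have not determined the exact order of $N^*$ at $H=\frac78$, nor the minimax rate for $H$ at $H=\frac34$. The proofs use Gaussian noise independent of the drift, and the lower bounds use drifts of unrestricted size.

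## 5 Proofs of main results

### 5.1 Proofs of Lemmas 1–3 and Proposition 1

*Proof of Lemma 1.* For $l\ge2$, $2w_l$ is the fourth central difference of $x^{2H}$ at $l$. Hence
$$w_l=H(2H-1)(2H-2)(2H-3)\,\mathbb E(l+W)^{2H-4}>0,$$
where $W$ is a sum of four independent uniform variables on $[-\frac12,\frac12]$.

Also $2w_1=3^{2H}-4\cdot2^{2H}+7$. This vanishes at $H=1$ and decreases on $[\frac12,1]$, because $(3/2)^{2H}\le9/4<4\log2/\log3$. So $w_1>0$. The bounds on $\bar w_l$ follow from the display for $l\ge3$, and from smoothness for $l=1,2$.

Summing by parts twice gives $r(k)=\sum_lw_l(l-|k|)_+$. Exactly $(l-|k|)_+$ intervals of length $l$ contain two given points at distance $|k|$. This proves the formula for $R$.

The entries of $S_j$ are nonnegative. Its diagonal entries equal $\beta\sum lw_l$ and its row sums are at most $\beta\sum l^2w_l$, both sums being over $2^j\le l<2^{j+1}$. This gives the first two bounds in (2.2). The third follows from $\|S_j\|^2\le\|S_j\|_{\rm op}\operatorname{tr}S_j$. ∎

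*Proof of Lemma 2.* Let $p=\lceil J/2\rceil$, and let $W_i$ be independent and uniform on the integers of $[4^i,2\cdot4^i)$. Consider the random path
$$a',\ a'+W_0,\ \dots,\ a'+W_p,\ a+W_{p+1},\ a+W_p,\ \dots,\ a+W_0,\ a .$$
To a step from $x$ to $y$, assign $1_{[x,y)}$ if $x<y$ and $-1_{[y,x)}$ otherwise. These vectors sum to $1_{[a',a)}$. Let $\Phi(I)$ be the expected signed number of uses of $I$.

The first and last steps have length one. A step involving $W_i$ and $W_{i+1}$ is uniform over $4^{2i+1}$ intervals, all with length in $(2\cdot4^i,8\cdot4^i)$. Its contribution to $\Phi$ therefore has squared $\ell^2$ norm $4^{-2i-1}$. Each $\mathcal I_j$ meets a bounded number of steps, and these have $4^i\asymp2^j$. The support claims follow from $4^p\le2^{J+1}$. ∎

*Proof of Lemma 3.* Embed $Z,Z'$ at time one in Lévy processes $Z_t,Z'_t$. By (2.3), $d(Z,Z')\le t^{-1}d(Z_t,Z'_t)$ whenever $1/t$ is an integer.

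Let $\varphi$ be the density of $\xi$, and $p_t$ that of $\xi+Z_t$. Suppose that $Z$ has Gaussian part $\mathcal N(b,\Gamma)$ and jump measure $\nu$. As $t\to0$,
$$\frac{p_t-\varphi}t\longrightarrow-\langle b,\nabla\varphi\rangle+\tfrac12\langle\Gamma,\nabla^2\varphi\rangle+\int\big(\varphi(\cdot-v)-\varphi\big)\,\nu(dv)\qquad\text{in }L^1 .$$

The Hermite tensors satisfy $\varphi(x-v)/\varphi(x)=\sum_k\langle v^{\otimes k},\mathrm{He}_k(x)\rangle/k!$. So the difference of the limits for $Z$ and $Z'$ is $\varphi\sum_{k\ge1}\langle\kappa_k,\mathrm{He}_k\rangle/k!$, and
$$d(Z,Z')\le\tfrac12\,\mathbb E\Big|\sum_{k\ge1}\langle\kappa_k,\mathrm{He}_k(\xi)\rangle/k!\Big| .$$
The terms of this series are orthogonal, with second moments $\|\kappa_k\|^2/k!$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Proposition 1.* The variance and expectation formulas are direct. We have $\bar D_i=0$ unless $\phi$ jumps inside the $i$th block.

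For $i\ne k$, $\operatorname{Cov}(D_i,D_k)=-\frac12\gamma^2s(\ell)w_{2|i-k|}$. Since $\sum_lw_l=1-r(1)=2-2^{2H-1}$, every row of the correlation matrix has absolute sum at most $2$. Theorem A.1 gives the variance bound. ∎

### 5.2 Two replacement lemmas

For real coefficients $(c_I)_{I\in\mathcal I_j}$, we have $\|\sum c_Iu_I^{\otimes k}\|^2=\sum c_Ic_{I'}\langle u_I,u_{I'}\rangle^k$, and $0\le\langle u_I,u_{I'}\rangle\le1$. Taking absolute values and lowering the exponent to $2$ or to $1$ gives
$$\Big\|\sum c_Iu_I^{\otimes k}\Big\|\le\|S_j\|\max_I\frac{|c_I|}{\lambda_I}\quad(k\ge2),\qquad \Big\|\sum c_Iu_I^{\otimes k}\Big\|^2\le\|S_j\|_{\rm op}\sum_I\frac{c_I^2}{\lambda_I}\quad(k\ge1). \tag{5.1}$$
The *cost* of a compound Poisson sum of pulses is its expected number of pulses.

**Lemma 4.** Let $W=G_j+\sum_{I\in\mathcal I_j}\mu_Iu_I$ with deterministic $\mu_I$, and put $\mathcal E=\sum\mu_I^2/\lambda_I$.

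1. We have $d(W,0)\le C\big(\sqrt{m_j}\,s_j+\sqrt{s_j\mathcal E}\big)$.
2. For each $q\in(0,1]$, there is a compound Poisson sum of pulses $Z$, of cost at most $C(m_js_j/q+\mathcal E)$, with
$$d(W,Z)\le C\big(q\sqrt{m_j}\,s_j+q^2\sqrt{s_j\mathcal E}\big).$$

*Proof.* Part 1 follows from Lemma 3, (2.2) and (5.1).

For part 2, let $t_I=\min(\sqrt q,\lambda_I/(7|\mu_I|))$. Give the jumps $\pm t_Iu_I$ and $\pm2t_Iu_I$ the respective intensities
$$\frac{\lambda_I}{10t_I^2}\pm\frac{2\mu_I}{3t_I}\qquad\text{and}\qquad\frac{\lambda_I}{10t_I^2}\mp\frac{\mu_I}{12t_I}.$$
These are nonnegative, and their sum is at most $\lambda_I/q+20\mu_I^2/\lambda_I$. This gives the cost bound.

The resulting coefficient of $u_I$ has first three cumulants $\mu_I$, $\lambda_I$ and $0$. Its $k$th cumulant has modulus at most $(2\sqrt q)^{k-2}\lambda_I$ for even $k$, and at most $(2\sqrt q)^{k-1}|\mu_I|$ for odd $k$.

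So $\kappa_1=\kappa_2=\kappa_3=0$. By (5.1), $\|\kappa_k\|\le2^kq\|S_j\|$ for even $k\ge4$, and $\|\kappa_k\|\le2^kq^2(\|S_j\|_{\rm op}\mathcal E)^{1/2}$ for odd $k\ge5$. Apply Lemma 3. ∎

**Lemma 5.** Let $G'_j\sim\mathcal N(0,S'_j)$, where $S'_j=\sum_{I\in\mathcal I_j}\lambda'_Iu_Iu_I^\top$, $\lambda'_I\ge0$ and $|\lambda'_I-\lambda_I|\le\delta\lambda_I$.

1. We have $d(G_j,G'_j)\le C\delta\sqrt{m_j}\min(s_j,\sqrt{s_j})$.
2. For each integer $K\ge1$, there are compound Poisson sums of pulses $Z,Z'$, independent of $G_j,G_j'$ and of cost at most $CK\delta m_js_j$, with
$$d(G_j+Z,G'_j+Z')\le C2^{-K}\delta\sqrt{m_j}\,s_j.$$

*Proof.* Let $X=(\mathrm{Id}+S_j)^{-1/2}(S'_j-S_j)(\mathrm{Id}+S_j)^{-1/2}$ and $X_0=\delta S_j(\mathrm{Id}+S_j)^{-1}$. Both $X_0\pm X$ are positive semidefinite, so $\operatorname{tr}((X_0-X)(X_0+X))\ge0$. Therefore
$$\|X\|^2\le\|X_0\|^2\le\delta^2\min(\|S_j\|^2,\operatorname{tr}S_j).$$
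Theorem A.2 gives part 1.

For part 2, Theorem A.3 and the Hahn–Banach theorem give a signed measure on $[0,K/4]$, of total variation at most $8K$, that represents $p\mapsto p'(0)$ on polynomials of degree at most $K$. Let $\varrho$ be its symmetrized image under $y\mapsto\pm\sqrt y$. Its odd moments vanish, and
$$\int x^2d\varrho=1,\qquad\int x^{2k}d\varrho=0\quad(2\le k\le K),\qquad\Big|\int x^{2k}d\varrho\Big|\le8K(K/4)^k .$$

Let $\nu$ be the sum over $I$ of $\lambda'_I-\lambda_I$ times the image of $\varrho$ under $x\mapsto xu_I$. Let $Z$ and $Z'$ have as jump measures the positive and negative parts of $\nu$. Their costs are at most $8K\delta\operatorname{tr}S_j$.

The cumulants of $G_j+Z$ and $G'_j+Z'$ agree, except at orders $2k$ with $k>K$. By (5.1) and $(2k)!\ge(2k/e)^{2k}$,
$$\sum_k\frac{\|\kappa_k\|^2}{k!}\le64K^2\delta^2\|S_j\|^2\sum_{k>K}(e/8)^{2k}\le C4^{-K}\delta^2\|S_j\|^2 .$$
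Apply Lemma 3. ∎

### 5.3 Proof of Theorem 1

**Part 1.** Fix a large $A$. If $H\le\frac34$, take $\ell=h$. Otherwise take the least multiple $\ell$ of $h$ that is at least $\ell_*\vee(A^3/T)^{1/(4H-3)}$. Write $m=m(\ell)$ and $s=s(\ell)$.

Eventually $\ell\le1$, $\ell_*\le\ell\le C_A\ell_*$ and $ms^2\ge A^3$. By (3.1),
$$m\to\infty,\qquad N/m\to0,\qquad N/(m^{3/2}s^2)\to0 .$$
The constants $C$ below do not depend on $A$.

Form the vector of the four statistics $\widehat\chi_{\ell'}(\omega)$, with $\ell'\in\{\ell,2\ell\}$ and $\omega\in\{1,2\}$. Consider the set of its expectations under the models with $\gamma=0$, any volatility $\sigma'$ and any $\phi\in\mathcal S_N$. Reject $\mathcal R_N$ when the vector is at sup-distance at least $A/\sqrt m$ from this set. By Proposition 1 and Chebyshev's inequality, the level is at most $C/A^2$.

Under $P_\Theta$, the vector is within $A/\sqrt m$ of its expectation with probability at least $1-C/A^2$. It remains to show that no pair $(\sigma',\phi)$ has all four expectations within $\eta=2A/\sqrt m$ of those under $P_\Theta$.

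Suppose that some pair does. Fix $\ell'$, and let $V=V(\ell')$ be the variance under $P_\Theta$. Then
$$\big|e^{-\omega^2\sigma'^2/2}(1-b(\omega))-e^{-\omega^2V/2}\big|\le\eta,\qquad\omega=1,2,$$
where $b=b_{\ell'}\ge0$. This forces $\sigma'$ to be bounded. With $y=e^{(\sigma'^2-V)/2}$, we obtain
$$b(1)=1-y+O(\eta),\qquad b(2)=1-y^4+O(\eta).$$

We use the identities
$$4(1-\cos x)-(1-\cos2x)=2(1-\cos x)^2,\qquad 4(1-y)-(1-y^4)=(1-y)^2(y^2+2y+3).$$
Fewer than $N$ of the $\bar D_i$ are nonzero, so the Cauchy–Schwarz inequality gives
$$b(1)^2\le\frac N{2M_{\ell'}}\big(4b(1)-b(2)\big)\le C\frac Nm\big((1-y)^2+\eta\big).$$
Since $N/m\to0$, it follows that $(V(\ell')-\sigma'^2)^2\le C(\eta^2+\eta N/m)$.

This holds at both scales, while $V(2\ell)-V(\ell)\asymp s$. Dividing by $s^2$ yields
$$1\le\frac CA+\frac{CAN}{m^{3/2}s^2},$$
which is eventually false when $A$ is large. Both error probabilities are thus eventually at most $C/A^2$. Letting $A\to\infty$ slowly proves part 1.

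**Part 2.** If $N\ge n$, then $G$ itself is an admissible drift in (2.1), so $\Delta_N=0$. We may therefore assume $N^*<n$.

For each $\eta\in(0,1)$ we construct a random vector $Z$, independent of $\xi$, whose expected number of pieces is at most $C_\eta N^*$. It will satisfy $\lim_{\eta\to0}\limsup d(G,Z)=0$.

This suffices. Replace $Z$ by $0$ when it has more than $N$ pieces, which changes its law by at most $C_\eta N^*/N\to0$ in total variation. Then add the constant drift of $P_\Theta$.

*Case $H<\frac78$.* Write $m=m(\ell_*)$, $s=s(\ell_*)$ and $x_j=\ell_j/\ell_*$. Put $\alpha=(7-8H)/4\in(0,1)$. Then $N^*=m^{3/2}s^2$, and
$$\sqrt{m_j}\,s_j=\sqrt m\,s\,x_j^{2H-3/2},\qquad m_j^{3/2}s_j^2=N^*x_j^{-2\alpha}.$$
We apply Lemma 4 with all $\mu_I=0$, and combine the scales by (2.3).

Replace $G_j$ by $0$ when $x_j<\eta$. Such scales exist only if $\ell_*>h$, in which case $H>\frac34$ and $\sqrt m\,s=1$. Their total error is at most $C\eta^{2H-3/2}$.

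For $x_j\ge\eta$, put $\eta_j=\eta^2x_j^{-\alpha}$. If $\sqrt{m_j}\,s_j\le\eta_j$, replace $G_j$ by $0$. Otherwise use Lemma 4(2) with $q=\eta_j/(\sqrt{m_j}\,s_j)$. The total error is at most $C\sum\eta_j\le C\eta$. The total cost is at most
$$C\sum_{x_j\ge\eta}\frac{m_j^{3/2}s_j^2}{\eta_j}=C\eta^{-2}N^*\sum_{x_j\ge\eta}x_j^{-\alpha}\le C_\eta N^* .$$

*Case $H>\frac78$.* Replacing the coarse scales by Poisson pulses would now cost too much. We keep them Gaussian and move their jumps onto a grid. The fine pulses will absorb the displacement.

Choose $J$ with $\ell_J\le\ell_*<2\ell_J$. Write $s=s_J$ and $x_j=2^{j-J}$. Then $m_J\asymp N^*\asymp s^{-4}$ and $s\to0$.

Let $G^+=\sum_{j\ge J+4}G_j$, with jumps $g_a=G^+_a-G^+_{a-1}$ for $2\le a\le n$. For a sequence $y$ supported on $\{2,\dots,n\}$, Lemma 1 gives
$$\mathbb E\Big(\sum_ay_ag_a\Big)^2=\beta\sum_{l\ge2^{J+4}}w_l\sum_{a\in\mathbb Z}(y_a-y_{a+l})^2\le C\beta\,2^{J(2H-3)}\|y\|^2. \tag{5.2}$$

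Move each jump from $a$ to $a'=2^J\lfloor a/2^J\rfloor$. This produces the vector $\bar G=G^++\sum_ag_a1_{[a',a)}$, which has at most $m_J+1$ pieces. Let $\Phi_a$ be given by Lemma 2 for $[a',a)$. Then
$$G=\bar G+\sum_{j\le J+3}\Big(G_j+\sum_{I\in\mathcal I_j}\mu_Iu_I\Big),\qquad\mu_I=-\|1_I\|\sum_ag_a\Phi_a(I). \tag{5.3}$$
Both $\bar G$ and $(\mu_I)$ are functions of $G^+$, which is independent of the remaining $G_j$.

By (5.2) and Lemma 2, the quantities $\mathcal E_j=\sum_{I\in\mathcal I_j}\mu_I^2/\lambda_I$ satisfy
$$\mathbb E\mathcal E_j\le Cn\,2^{J(2H-3)}\,4^{-j}\,2^{j(4-2H)}=Cm_Jx_j^{2-2H}.$$
Consequently
$$\sqrt{m_j}\,s_j\le Cs^{-1}x_j^{2H-3/2},\qquad\mathbb E\sqrt{s_j\mathcal E_j}\le Cs^{-3/2}x_j^{1/2}.$$

We apply Lemma 4 and (2.3) conditionally on $G^+$, and then average. Replace by $0$ the terms of (5.3) with $x_j<s^4$. The error is at most $C(s^{8H-7}+s^{1/2})\to0$.

For the other terms, put $\alpha=(8H-7)/8$ and use Lemma 4(2) with
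$$q_j=\eta\,s\,x_j^{2H-2-\alpha}\le\eta\,s^{4\alpha}\le1 .$$
The expected error at scale $j$ is at most $C(\eta x_j^{3\alpha}+s^{1/2}x_j^{2\alpha})$. The expected cost is at most $Cm_J(\eta^{-1}x_j^{\alpha}+x_j^{2-2H})$.

Summing over $x_j\le8$ gives error at most $C\eta+o(1)$ and cost at most $C_\eta N^*$. Take $Z$ to be $\bar G$ plus these pulses. ∎

### 5.4 Proof of Theorem 2

**Upper bound.** Fix a candidate $\ell$ and a scale $\ell'\in\{\ell,2\ell,4\ell\}$. Write $m=m(\ell)$, $\Lambda=\Lambda(\ell)$ and
$$\widehat\chi_{\ell'}(\omega)=e^{-\omega^2V(\ell')/2}(1-b+\zeta),\qquad \mathbb E\zeta=0.$$
By Proposition 1, $0\le b\le2N/M_{\ell'}\le\frac14$ and $\mathbb E|\zeta|\le Ce^{\Lambda/4}m^{-1/2}$.

If $|\zeta|\le\frac14$, then $|\widehat V-V|\le4\omega^{-2}(b+|\zeta|)$. Otherwise $|\widehat V-V|\le\bar V\le4\bar V|\zeta|$. Thus
$$|\widehat V(\ell')-V(\ell')|\le C\Big(\frac N{m\Lambda}+|\zeta|\Big),\qquad\mathbb E|\zeta|\le C\frac{(e+N^2/m)^{1/4}}{\sqrt m}\le C\varepsilon(\ell). \tag{5.4}$$

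Let $\Xi$ be the largest of the at most six ratios $|\widehat V-V|/\varepsilon(\ell)$, so that $\mathbb E\Xi\le C$. Put
$$z(\ell)=\frac{V(2\ell)-V(\ell)}{\varepsilon(\ell)}\asymp\frac{s(\ell)}{\varepsilon(\ell)},$$
and let $z_{\max}$ be its maximum over the candidates. The selected scale has $z\ge z_{\max}-4\Xi$.

At every scale, $(V(4\ell)-V(2\ell))/(V(2\ell)-V(\ell))=2^{2H-1}$. Hence $|\widehat H-H|\le C\Xi/z_{\max}$ when $\Xi\le z_{\max}/16$. By clipping, the same bound holds otherwise.

Rounding $\bar\ell$ affects only constants. If the second candidate is discarded, then $N^2\le m<64N$ there. In that case $\varepsilon(\bar\ell)/s(\bar\ell)\ge c$, and the corresponding bound is trivial. This proves part 1.

It also proves the upper bound in part 2, since $\ell_\circ^{-2|H'-H|}\le e^2$ on the neighbourhood considered.

**Lower bounds.** Write $m,s,\Lambda$ for the values at $\ell_\circ$. Put $x_j=\ell_j/\ell_\circ$ and $\alpha=\frac12\min(|2H-\frac32|,1-H)$.

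Let $\Theta'$ have the same $\sigma$ as $\Theta$, and suppose that its weights satisfy
$$|\lambda'_I-\lambda_I|\le C\delta\max(x_j,x_j^{-1})^\alpha\lambda_I,\qquad I\in\mathcal I_j. \tag{5.5}$$
We claim that there are priors $\pi,\pi'$ on $\mathcal S_N$ with
$$\mathrm{TV}(P_{\Theta,\pi},P_{\Theta',\pi'})\le C\delta/\rho. \tag{5.6}$$
We treat the scales separately and combine them by (2.3).

*Scales with $x_j<1$.* These exist only if $\ell_\circ>h$. Then $H>\frac34$ and $m\ge N^2$, so $\sqrt m\,s\asymp1/\rho$. By Lemma 5(1), they contribute at most
$$C\delta\sqrt m\,s\sum_{x_j<1}x_j^{2H-3/2-\alpha}\le C\delta/\rho.$$

*Scales with $x_j\ge1$, when $N^2<m$.* Again $\sqrt m\,s\asymp1/\rho$, and we use Lemma 5(1). If $H<\frac34$, the terms are at most $C\delta\sqrt m\,s\,x_j^{2H-3/2+\alpha}$. If $H>\frac34$, then $\ell_\circ=s=1$, and the terms are at most $C\delta\sqrt m\,x_j^{H-1+\alpha}$. Both series are bounded by $C\delta/\rho$.

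*Scales with $x_j\ge1$, when $N^2\ge m$.* Now $\rho\asymp N/(ms\Lambda)$. Use Lemma 5(2) with $K_j=\lceil\log_2((e+N^2/m)x_j)\rceil$. The total error is at most
$$\frac{C\delta\sqrt m\,s}{e+N^2/m}\sum_{x_j\ge1}x_j^{2H-5/2+\alpha}\le C\delta/\rho .$$
The total cost is at most
$$C\delta ms\sum_{x_j\ge1}K_jx_j^{2H-2+\alpha}\le C\delta ms\Lambda\le CN\delta/\rho .$$
A sum of pulses has more than $N$ pieces only if it contains at least $N/2$ pulses. By Markov's inequality this has probability at most $C\delta/\rho$. On that event we replace the sum by $0$. This proves (5.6).

For part 3, take $\gamma'=0$, so that (5.5) holds with $\delta=1$.

For part 2, take $\delta=c\rho$ and $\Theta'=(H+\delta,\ \gamma^2\ell_\circ^{-2\delta},\ \sigma^2)$. Since $\rho\log(e/\ell_\circ)\le1$, we have $\Theta'\in\mathcal T$ and $\delta\le\alpha/4$ when $c$ is small. For $\#I=l$, Lemma 1 gives
$$\frac{\lambda'_I}{\lambda_I}=\Big(\frac{lh}{\ell_\circ}\Big)^{2\delta}\frac{\bar w_l(H+\delta)}{\bar w_l(H)},$$
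which implies (5.5). For small $c$, the distance in (5.6) is at most $\frac12$. Every estimator then has risk at least $\delta/4$ under one of the two mixtures. ∎

### 5.5 Proof of Theorem 3

Write $L=\log N$ and $\tau=\bar n^{H-1}$. The claimed rate is $\tau/\sqrt L$.

**Upper bound.** The map $\Theta\mapsto(V(h),V(2h),V(4h))$ has a smooth inverse. By (5.4), the error $\vartheta=\|\widehat\Theta-\Theta\|$ satisfies
$$\vartheta\le C\Big(\frac1{\bar n\Lambda(h)}+\zeta\Big),\qquad \zeta\ge0,\quad\mathbb E\zeta\le CN^{-1/4}\bar n^{-1/2}.$$
Also $L\le\Lambda(h)+\log\bar n\le2\Lambda(h)\log\bar n$. Let $\Omega=\{\zeta L\log\bar n\le1\}$. Since $H$ is bounded away from $\frac12$ on $\mathcal T$,
$$\mathbb P(\Omega^c)+\sqrt L\,\mathbb E\vartheta\le C\tau/\sqrt L,\qquad \vartheta L\log\bar n\le C\ \text{ on }\Omega. \tag{5.7}$$

The loss is at most $2$, so we may work on $\Omega$. There, for $j\le J$,
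$$\widehat v_j\asymp v_j\asymp2^{j(2H-2)},\qquad|\widehat v_j-v_j|\le C(j+1)\vartheta v_j,\qquad U_j\asymp\sqrt L\,2^{j(1-H)} .$$

Let $\Pi$ be the distribution over time of $\theta=\phi-\sigma^2/2$, with distribution function $F_\theta$. Shifting $F_\theta$ by $\widehat\sigma^2/2$ instead of $\sigma^2/2$ costs at most $\vartheta$ in $L^1(\mathbb R)$.

Let $\bar\Pi_j$ be the empirical measure of the window averages of $\theta$. Then $\mathbb E\widehat\Pi_j=\bar\Pi_j*\mathcal N(0,v_j)$. Before the shift and the clipping, the error is $E_1+E_2+E_3+E_4$, where
$$E_1=\Pi*\Psi(U_J\,\cdot)-F_\theta,\qquad E_2=\sum_j(\bar\Pi_j-\Pi)*\Psi_j,$$
$$E_3=\sum_j\bar\Pi_j*(\mathcal A_{\widehat v_j-v_j}-1)\Psi_j,\qquad E_4=\sum_j(\widehat\Pi_j-\mathbb E\widehat\Pi_j)*\mathcal A_{\widehat v_j}\Psi_j .$$

*Smoothing.* We have $\|E_1\|_{L^1}\le C/U_J\le C\tau/\sqrt L$.

*Change points.* We have $\bar\Pi_0=\Pi$. At each other level, fewer than $N$ windows contain a jump, and at most one window is incomplete. So $\mathrm{TV}(\bar\Pi_j,\Pi)\le C2^j/\bar n$. Since $\|\Psi_j\|_{L^1}\le C/U_j$ for $j\ge1$,
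$$\|E_2\|_{L^1}\le\frac C{\bar n\sqrt L}\sum_{j\le J}2^{jH}\le C\tau/\sqrt L .$$

*Estimated variances.* Expanding the exponential and applying Theorem A.4 to $\Psi_j'$ gives
$$\|(\mathcal A_v-1)\Psi_j\|_{L^1}\le C\big(e^{|v|U_j^2/2}-1\big)/U_j .$$
On $\Omega$ we have $|\widehat v_j-v_j|U_j^2\le C(j+1)\vartheta L\le C$. Hence $\|E_3\|_{L^1}\le C\vartheta\sqrt L$, which (5.7) controls.

*Fluctuations.* The correlation between window estimates $i$ and $k$ lies in $[0,r(i-k)]$, and $\sum_{i,k\le M}r(i-k)=M^{2H}$. By Theorem A.1, the Fourier transform of $\widehat\Pi_j$ at $\omega$ has variance at most $Cm_j^{2H-2}\min(1,v_j\omega^2)$.

For $\omega\ne0$, the Fourier transform of $\mathcal A_{\widehat v_j}\Psi_j$ is bounded by the deterministic function $CN^{c_0/2}/|\omega|$. Plancherel's formula gives
$$\mathbb E\|E_4\|_{L^2}\le CN^{c_0/2}\sum_{j\le J}v_j^{1/4}m_j^{H-1}\le C\tau N^{c_0/2}\Big(\frac n{N^3}\Big)^{(1-H)/2}\le C\tau N^{-c_0/2}.$$
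The last step uses $n\le N^{1/a}$ and the definition of $c_0$. On an interval of length $2$, the $L^2$ norm controls the $L^1$ norm. This completes the upper bound.

**Lower bound.** Split $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\lceil\bar n\rceil$, the last possibly shorter. There are at most $N$ blocks. By Lemmas 1 and 2 and the Cauchy–Schwarz inequality, for $y\in\mathbb R^n$,
$$\langle y,1_{I_i}\rangle^2\le C\bar n^{2-2H}\sum_{I}w_{\#I}\langle y,1_I\rangle^2,$$
where the sum runs over intervals contained in the $C\bar n$-neighbourhood of $I_i$. Each $I$ occurs for a bounded number of $i$. Therefore
$$R\succeq c\,\tau^2\sum_i1_{I_i}1_{I_i}^\top .$$

Suppose that the drift equals $\phi_i$ on block $i$. By the last display, the data can be simulated from independent variables $\mathcal N(\phi_i,\tau_0^2)$ by adding independent Gaussian noise. Here $\tau_0=c_1\tau$, for any sufficiently small constant $c_1$.

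Let $\delta=\tau_0/\sqrt L$. Under prior $0$, the $\phi_i$ are i.i.d. on $\delta\mathbb Z$. Under prior $1$, they are i.i.d. on $\delta(\mathbb Z+\frac12)$. In both cases the weights are proportional to $e^{-x^2/2\tau_0^2}$.

By Poisson summation, the convolution of either law with $\mathcal N(0,\tau_0^2)$ has density $1+O(e^{-\pi^2L})$, uniformly, with respect to $\mathcal N(0,2\tau_0^2)$. The two mixtures are thus at total variation distance $O(N^{1-\pi^2})$.

Let $x_0=\delta\lfloor1/\delta\rfloor$ and $\psi(x)=\operatorname{dist}(x,\delta\mathbb Z)\,\mathbf 1\{|x|\le x_0\}$. The functional
$$\int\psi\,dF=-\int_{-1}^1\psi'F\,dx$$
is $1$-Lipschitz for our loss. At $F_\phi$ it vanishes under prior $0$. Under prior $1$, it equals $\delta/2$ times the fraction of time that $\phi$ spends in $[-x_0,x_0]$.

Since $\mathbb E\phi_i^2\le Cc_1^2$, this fraction is at least $\frac12$ with probability at least $\frac34$ when $c_1$ is small. For any estimator, consider the test that compares its value of the functional with $\delta/8$. Its two error probabilities sum to at least $1-o(1)$. So, for large $n$, the loss is at least $\delta/8$ with probability at least $\frac14$ under one of the priors. ∎

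## Appendix

**Theorem A.1** (Gebelein [17]). If $X,X'$ are jointly Gaussian real variables and $f(X),g(X')$ are square integrable, then
$$|\operatorname{Cov}(f(X),g(X'))|\le|\operatorname{Corr}(X,X')|\sqrt{\operatorname{Var}f(X)\operatorname{Var}g(X')} .$$

**Theorem A.2** ([13], Theorem 1.1). For positive definite matrices $\Sigma,\Sigma'$,
$$\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le\tfrac32\big\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\big\| .$$

**Theorem A.3** (A. A. Markov). A polynomial $p$ of degree at most $K$ satisfies $\sup_{[0,b]}|p'|\le(2K^2/b)\sup_{[0,b]}|p|$.

**Theorem A.4** (Bernstein). If $f\in L^1(\mathbb R)$ has Fourier transform supported in $[-U,U]$, then $\|f'\|_{L^1}\le U\|f\|_{L^1}$.

## References

1. I. Berkes, L. Horváth, P. Kokoszka, Q.-M. Shao. On discriminating between long-range dependence and changes in mean. *Ann. Statist.* 34 (2006).
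2. C. Cai, Y. Shang. Local asymptotic normality for mixed fractional Brownian motion under high-frequency observation. arXiv:2601.02622.
3. T. T. Cai, J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38 (2010).
4. T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39 (2011).
5. A. Carpentier, C. Duval, E. Mariucci. Total variation distance for discretely observed Lévy processes: a Gaussian approximation of the small jumps. *Ann. Inst. H. Poincaré Probab. Statist.* 57 (2021).
6. A. Carpentier, N. Verzelen. Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47 (2019).
7. N. Chebli, H. Fathallah, Y. Slaoui. Hybrid estimation for a mixed fractional Black-Scholes model with random effects from discrete time observations. arXiv:2508.07936.
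8. P. Cheridito. Mixed fractional Brownian motion. *Bernoulli* 7 (2001).
9. P. Chigansky, M. Kleptsyna. Estimation of the Hurst parameter from continuous noisy data. *Electron. J. Stat.* 17 (2023).
10. R. Cioczek-Georges, B. B. Mandelbrot. Alternative micropulses and fractional Brownian motion. *Stochastic Process. Appl.* 64 (1996).
11. L. Comminges, O. Collier, M. Ndaoud, A. B. Tsybakov. Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49 (2021).
12. F. Comte, V. Genon-Catalot, A. Samson. Nonparametric estimation for stochastic differential equations with random effects. *Stochastic Process. Appl.* 123 (2013).
13. L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
14. F. X. Diebold, A. Inoue. Long memory and regime switching. *J. Econometrics* 105 (2001).
15. M. Dozzi, Y. Mishura, G. Shevchenko. Asymptotic behavior of mixed power variations and statistical estimation in mixed models. *Stat. Inference Stoch. Process.* 18 (2015).
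16. C. Durot, D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.
17. H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21 (1941).
18. C. W. J. Granger, N. Hyung. Occasional structural breaks and long memory with an application to the S&P 500 absolute stock returns. *J. Empirical Finance* 11 (2004).
19. J. Hou, P. Perron. Modified local Whittle estimator for long memory processes in the presence of low frequency (and other) contaminations. *J. Econometrics* 182 (2014).
20. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).
21. R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
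22. A. McCloskey, P. Perron. Memory parameter estimation in the presence of level shifts and deterministic trends. *Econometric Theory* 29 (2013).
23. W. R. Parke. What is fractional integration? *Rev. Econ. Stat.* 81 (1999).
24. Z. Qu. A test against spurious long memory. *J. Bus. Econom. Statist.* 29 (2011).
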